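# Sharp Strong Embeddings for Many-Server Transitory Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty and Honnappa approximated a single-server transitory queue with $n$ potential customers by a reflected Gaussian process, with error of order $n^{1/4}\sqrt{\log n}$, and asked for a many-server analogue. We show that, for identical servers on a finite horizon, their rate is exactly the worst-case rate of approximation by a system with Gaussian input. It is attained for every arrival law, every law of positive service times and every number of servers. For one fixed pair of laws, no Gaussian input and no coupling does better. If service times are bounded away from zero with an $\alpha$-Hölder distribution function, and the arrival law and fluid model are regular, the optimal worst-case exponent becomes $(1-\alpha)/4$.

## 1. Introduction

In this paper we determine how accurately a many-server transitory queue can be approximated, path by path, by a system driven by Gaussian noise. We use the RS$(G,p)$ traffic model of Chakraborty and Honnappa [3]: each of $n$ customers draws an arrival epoch from $G$ and shows up with probability $p$. For one server, [3] gives functional strong embedding theorems (FSETs) with error $O(n^{1/4}\sqrt{\log n})$. Its final section asks for an FSET under many-server scaling, where a nonstationary Halfin–Whitt process should replace the reflected diffusion.

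The rate in [3] is far from the logarithmic rate of Komlós, Major and Tusnády [9], so one may suspect that it is an artifact of the proof. For many servers we show that it is a property of the queue. Our contributions are as follows.

1. Theorem 2.3 is an FSET for the RS$(G,p)/G/N$ queue on a finite horizon, with expected error $O(n^{1/4}\sqrt{\log n})$. It is uniform in $G$, $p$ and $N$, and assumes only that service times are positive.
2. Theorem 2.4 shows that this rate, including the logarithm, cannot be improved. The lower bound allows every Gaussian input, with any mean and covariance, and every coupling. A second example shows that the exponent $1/4$ persists for infinitely smooth arrival and service densities.
3. Theorem 2.7 treats regular queues (Assumption 2.5), whose service times are bounded away from zero and have an $\alpha$-Hölder distribution function. The error is then $O(n^{(1-\alpha)/4}\log^5n)$, and the exponent is optimal over this class for each $\alpha\in(0,1]$.

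We also show that no change of coupling improves the exponent $1/4$ for the particular single-server diffusion of [3] (Proposition 2.8).

**Commentary on main results.** The size of the service noise is set by the number of customers who have entered service, and that number fluctuates by $\sqrt n$. Suppose the fluctuation decides whether $\sqrt n$ customers start service at a time when nobody else does. Then a noise of size $n^{1/4}$ is switched on or off at random, which a Gaussian process cannot imitate. If one fluctuation operates polynomially many such switches, the factor $\sqrt{\log n}$ appears too. In a regular queue the displaced customers start service close to many others, and smoothness of the service law blends the two groups.

**Relation with prior many-server analyses.** Halfin and Whitt [7] obtained the diffusion limit for exponential service. Reed [14] introduced the convolution equation used below for general service times. Puhalskii and Reed [13], building on Krichagina and Puhalskii [10], proved limit theorems without critical loading. These are the closest earlier results, and they give no rates. Our Gaussian service noise is that of [13]. That paper also uses a fluid path that crosses capacity infinitely often, to exhibit a limit process with a discontinuity of the second kind. Our main example has a similar fluid path.

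**Relation to other strong approximations.** Logarithmic embeddings for Markovian models go back to Kurtz [11], and Mandelbaum, Massey and Reiman [12] applied strong approximations to time-varying Markovian service networks. Barbour, Ross and Zheng [2] give quantitative Gaussian approximations for infinite-server queues, where entry times do not depend on service times. We know of no earlier pathwise rate for many-server queues with general service. Lower bounds of Bahadur–Kiefer order that hold for all couplings are known for the approximation of quantile processes by Kiefer processes [4]. There the Gaussian law is prescribed, whereas here it is free.

Section 2 states the results and Section 3 develops the coupling tools. Sections 4 and 5 prove the upper bounds, Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Preliminaries and Main Results

Fix a horizon $L<\infty$. Let $n\ge3$, $\ell=\log n$ and $\|x\|=\sup_{[0,L]}|x|$. Paths are càdlàg and vanish on $(-\infty,0)$. We write $x(I)$ for the increment of $x$ over an interval $I$, and $\operatorname{osc}_Ix$ for its oscillation there. Constants $C,c>0$ do not depend on $n$ and may change between lines. "With high probability" (w.h.p.) means with probability at least $1-Cn^{-2}$.

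### 2.1. A many-server transitory model

**Assumption 2.1.** The epochs $T_1,\dots,T_n$ have distribution function $G$, with $G(0)=0$. The indicators $\zeta_1,\dots,\zeta_n$ are Bernoulli$(p)$, and all these variables are independent. The arrival process is $A(t)=\sum_i\zeta_i\mathbf 1\{T_i\le t\}$, and $\Lambda=pG$.

**Assumption 2.2.** There are $N\ge1$ identical non-idling servers, with $|N-sn|\le\beta\sqrt n$ for some $s>0$ and $\beta\ge0$. The system starts empty and serves in order of arrival. The $i$th customer to enter service needs time $V_i$. The $V_i$ are i.i.d., independent of $A$, with distribution function $F$ satisfying $F(0)=0$.

Every $N$ is allowed, since one may take $s=N/n$.

Let $\tau_i$ be the $i$th entry time, with $\tau_i=\infty$ if fewer than $i$ customers come. It is measurable with respect to $\mathcal F_{i-1}=\sigma(A,V_1,\dots,V_{i-1})$. Let $K$ count entries into service, let $D$ count departures, and let $Q=A-D$. With $F*x(t)=\int x(t-v)F(dv)$, we have
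$$K=A\wedge(N+D),\qquad D=F*K+M,\qquad M(t)=\sum_{i\le n}\big[\mathbf 1\{\tau_i+V_i\le t\}-F(t-\tau_i)\big].\tag{1}$$
Since $K=A-(Q-N)^+$, this gives Reed's equation
$$Q=Y+F*(Q-N)^+,\qquad Y=A-F*A-M.$$

The measure $U_\lambda=\sum_{k\ge0}\lambda^kF^{*k}$ is finite on $[0,L]$ for every $\lambda>0$. Indeed, $F^{*k}(L)\le e^{aL}(\mathbf Ee^{-aV_1})^k$, and $\mathbf Ee^{-aV_1}\to0$ as $a\to\infty$. By iteration, the equation $x=y+F*(x-N)^+$ has a unique solution $x=\Phi_N(y)$, and
$$\tfrac12\|y-y'\|\le\|\Phi_N(y)-\Phi_N(y')\|\le U_1(L)\|y-y'\|.\tag{2}$$
Thus $Q=\Phi_N(Y)$, and $\Phi_N$ takes the place of the reflection map in [3].

The fluid entry process $\kappa$ and the fluid head count $q$ are defined by
$$\kappa=\Lambda\wedge(s+F*\kappa),\qquad q=\Lambda-F*\kappa.$$
Iteration from zero shows that $\kappa$ exists and is nondecreasing, and it is unique by the same estimate. Note that $\kappa=\Lambda-(q-s)^+$.

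Let $H$ be Gaussian with the mean and covariance of $A$. This is the process $H_n$ of [3]. Let $\hat M$ be an independent centered Gaussian process with
$$\mathbf E\hat M(t)\hat M(t')=n\int\big[F(t\wedge t'-u)-F(t-u)F(t'-u)\big]\,d\kappa(u).$$
Our approximation is
$$\hat Q=\Phi_N(H-F*H-\hat M).$$
For exponential service of rate $\mu$, it solves $d\hat Q=dH-\mu(\hat Q\wedge N)\,dt-d\mathcal M$ for a Gaussian martingale $\mathcal M$. This is a nonstationary Halfin–Whitt equation of the kind anticipated in [3].

### 2.2. Embeddings and barriers

Assumptions 2.1 and 2.2 apply to all the many-server results.

**Theorem 2.3.** *There is $C=C(F,L,\beta)$ such that, for all $n,G,p,s,N$, some coupling satisfies*
$$\mathbf P\big(\|Q-\hat Q\|>Cx\,n^{1/4}\sqrt{\log n}\big)\le Ce^{-x^4}+Cn^{-2}\quad\text{for all }x\ge1,$$
*and $\mathbf E\|Q-\hat Q\|\le Cn^{1/4}\sqrt{\log n}$.*

For lower bounds we fix $(G,p,F,s,L)$ and take $N=\lceil sn\rceil$. We say that the queue has *barrier $r_n$* if there is $c>0$ such that, for all large $n$,
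$$\inf\mathbf P\big(\|Q-\Phi_N(\Gamma)\|\ge cr_n\big)\ge c.$$
The infimum is over all càdlàg Gaussian processes $\Gamma$ and all couplings with the queue. A barrier excludes an error $o(r_n)$ in mean, in probability and almost surely.

**Theorem 2.4.**

*(i) There is a queue with $p=1$, Lipschitz $G$ and service times uniform on $\{1,3\}$ that has barrier $n^{1/4}\sqrt{\log n}$.*

*(ii) Let $s=p\in(0,1)$ and $L=7$. Let $G$ and $F$ be any continuous laws with supports $[0,1]$ and $[3,4]$. Then the queue has barrier $n^{1/4}$.*

Part (ii) is an overbooking model, in which capacity equals expected turnout. The next assumption excludes both examples.

**Assumption 2.5.** The data $(G,p,F,s,L)$ and $\alpha\in(0,1]$ are fixed, and:

- (a) $F$ is $\alpha$-Hölder, and $F(\delta)=0$ for some $\delta>0$.
- (b) $G$ is Lipschitz, and $[0,L]$ splits into finitely many intervals on which $q$ is monotone.
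- (c) For some $c_0>0$ and $u^*\in(0,L]$, we have $\kappa'\ge c_0$ a.e. on $[0,u^*]$. If $u^*<L$, then also $G(u^*)=1$ and $q(t)\le s-c_0(t-u^*)$ on $[u^*,L]$.

**Remark 2.6.** Condition (c) says that fluid enters service at a positive rate until none is left, after which spare capacity opens at a positive rate. Underload, overload and critical load are all permitted. For example, let $G$ be uniform on $[0,L]$, let $F$ have a bounded density supported in $[\delta,L/2]$, and let $s=p\,\mathbf EV_1/L$. Then Assumption 2.5 holds with $\alpha=1$, and the queue is in the Halfin–Whitt regime on $[L/2,L]$.

**Theorem 2.7.**

*(i) Under Assumption 2.5, some coupling satisfies $\|Q-\hat Q\|\le Cn^{(1-\alpha)/4}\log^5n$, both w.h.p. and in expectation.*

*(ii) For each $\alpha\in(0,1]$, some queue satisfying Assumption 2.5 has barrier $n^{(1-\alpha)/4}$.*

Our last result concerns the single-server queue length $Q_n$ and its approximation $\phi(X_n)$ in [3, Theorem 2.11]. The definitions are recalled in the proof.

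**Proposition 2.8.** *Take $p=1$, $G$ uniform on $[0,1]$, exponential service requirements of mean one, and server speed $n/2$. There is $c>0$ such that, for large $n$ and every coupling, $\mathbf P(\sup_t|Q_n(t)-\phi(X_n)(t)|\ge n^{1/4}/2)\ge c$.*

## 3. Strong Embeddings: The Tools

We use three standard facts.

**(F)** Let $S$ be a sum of at most $n$ martingale differences bounded by one, and let $\langle S\rangle$ be the sum of their conditional variances. Freedman's inequality [6] states that
$$\mathbf P(|S|\ge x,\ \langle S\rangle\le v)\le2e^{-x^2/(2v+2x)}.$$
Taking $v=1,2,4,\dots$ gives $|S|\le C(\sqrt{\ell\langle S\rangle}+\ell)$ with probability at least $1-n^{-5}$.

**(G)** Let $Z$ be centered Gaussian with $\operatorname{Var}(Z(t)-Z(t'))\le|h(t)-h(t')|$, where $h$ is nondecreasing and càdlàg. Then $Z$ has a càdlàg version, and
$$\mathbf P\big(\operatorname{osc}_IZ>Cx\sqrt{h(I)}\big)\le Ce^{-x^2},\qquad x\ge1.$$
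This follows from Dudley's bound and the Borell–TIS inequality [1, Theorems 1.3.3 and 2.1.1]. It applies to $H-n\Lambda$ with $h=n\Lambda$, and to $\hat M$ with $h=nF*\kappa$.

**(B)** Let $X_i$ be independent centered symmetric $d\times d$ matrices with $\|X_i\|\le a$ and $\|\sum\mathbf EX_i^2\|\le v$ in operator norm. Then [15, Theorem 1.4]
$$\mathbf P\Big(\Big\|\sum X_i\Big\|\ge x\Big)\le2d\,e^{-x^2/(2v+2ax/3)}.$$

We combine couplings by regular conditional distributions, using independent auxiliary randomness each time.

### 3.1. Strong embedding of sums of vectors

The first lemma is a variant of Kato's logarithmic estimate for the operator absolute value [8].

**Lemma 3.1.** *Let $P,R$ be positive semidefinite matrices and let $\varepsilon>0$. If*
$$\big||P\theta|^2-|R\theta|^2\big|\le\varepsilon|R\theta|+\varepsilon^2\quad\text{for all unit vectors }\theta,$$
*then $\|P-R\|\le C\varepsilon\log(2+\|R\|/\varepsilon)$.*

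*Proof.* Put $x=|P\theta|$ and $y=|R\theta|$. Since $x+y\ge y\vee|x-y|$, the hypothesis gives $|x-y|\le2\varepsilon$. Hence, for $a>0$,
$$P^2+a^2\preceq(1+2\varepsilon/a)^2(R^2+a^2),$$
and the same holds with $P$ and $R$ exchanged. Set
$$\Xi_a=a^2\big[(R^2+a^2)^{-1}-(P^2+a^2)^{-1}\big].$$
Inverting the two inequalities gives $\|\Xi_a\|\le1\wedge(4\varepsilon/a)$. The resolvent identity gives $\|\Xi_a\|\le\varepsilon(\|R\|+\varepsilon)/a^2$. By the spectral theorem, $P-R=\frac2\pi\int_0^\infty\Xi_a\,da$. Split this integral at $\varepsilon$ and at $\|R\|+\varepsilon$. ∎

The next coupling is the martingale embedding scheme of Eldan, Mikulincer and Zhai [5]. They bound the Euclidean error by a trace. We use Lemma 3.1 to bound every coordinate.

**Proposition 3.2.** *Consider at most $n$ independent vectors $\xi_i\in\mathbb R^d$, $d\le6n$, each taking at most $6n$ values, with Euclidean norms $|\xi_i|\le b$. Let $S=\sum(\xi_i-\mathbf E\xi_i)$ and $\Sigma=\operatorname{Cov}S$. Then $S$ can be coupled with a standard normal vector $Z$ so that w.h.p.*
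$$|S-\Sigma^{1/2}Z|_\infty\le Cb\,\ell^{5/2}.$$
*The constants are absolute.*

*Proof.* We may take $b=1$.

*Step 1: Embedding.* Label the values of $\xi_i$ by binary strings of length $J=\lceil\log_26n\rceil$. We reveal the digits one at a time using a Brownian motion $W_i$, independently for different $i$.

Given the digits so far, let $z$ be the probability that the next digit is 1. If $z\in\{0,1\}$, reveal it at once. Otherwise run $W_i$ until its increment leaves $(-z,1-z)$, and choose 1 on an upper exit. During this stage let $u_i(r)=m_1-m_0$, where $m_1,m_0$ are the conditional means of $\xi_i$ under the two outcomes. After the last stage, which ends at time $\sigma_i$, let $u_i=0$. Then
$$\xi_i-\mathbf E\xi_i=\int_0^\infty u_i\,dW_i,\qquad|u_i|\le2.$$
The exit time $\sigma$ from $(-1,1)$ has $\mathbf Ee^\sigma=1/\cos\sqrt2<7$. Hence $\mathbf P(\sigma_i>r)\le7^Je^{-r}\le Cn^3e^{-r}$.

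Put $P_r=(\sum_iu_i(r)u_i(r)^\top)^{1/2}$ and $R_r=(\mathbf EP_r^2)^{1/2}$. Both have norm at most $2\sqrt n$. Let $P^+$ be the pseudoinverse and let $W'$ be an independent Brownian motion in $\mathbb R^d$. By Lévy's characterization,
$$dW=P^+\sum_iu_i\,dW_i+(\mathrm{Id}-P^+P)\,dW'$$
defines a Brownian motion, and $S=\int P_r\,dW$. The vector $\Gamma=\int R_r\,dW$ is centered Gaussian with covariance $\Sigma$. Each coordinate of $S-\Gamma$ has quadratic variation at most
$$\Theta=\int_0^\infty\|P_r-R_r\|^2dr.$$

*Step 2: A fixed time.* Fix $r$ and omit it from the notation. Let $\varepsilon=C\sqrt\ell$ with $C$ large, and let $a=2^k\varepsilon$ for $0\le k\le\lceil\log_2n\rceil$. Apply (B) to
$$X_i=(R^2+a^2)^{-1/2}\big(u_iu_i^\top-\mathbf Eu_iu_i^\top\big)(R^2+a^2)^{-1/2}.$$
Both $\|X_i\|$ and $\|\sum\mathbf EX_i^2\|$ are at most $4/a^2$. So, with probability at least $1-n^{-4}$, for all these $a$ and all unit $\theta$,
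$$\big||P\theta|^2-|R\theta|^2\big|\le(\varepsilon/a)(|R\theta|^2+a^2).$$
Choose $a$ between $|R\theta|\vee\varepsilon$ and twice that number. The right side is then at most $4\varepsilon|R\theta|+4\varepsilon^2$, and Lemma 3.1 gives $\|P-R\|\le C\ell^{3/2}$.

*Step 3: Integration.* Step 2 and the bound $\|P_r-R_r\|^2\le4n$ give
$$\mathbf E\int_0^{6\ell}\big(\|P_r-R_r\|^2-C\ell^3\big)^+dr\le Cn^{-2}.$$
Also $\mathbf E\|P_r-R_r\|^2\le4\,\mathbf E\operatorname{tr}P_r^2\le Cn^4e^{-r}$, whose integral over $r>6\ell$ is at most $Cn^{-2}$. By Markov's inequality, $\Theta\le C\ell^4$ w.h.p. The exponential inequality for continuous martingales and a union bound over coordinates give $|S-\Gamma|_\infty\le C\ell^{5/2}$ w.h.p. Finally, write $\Gamma=\Sigma^{1/2}Z$. ∎

The construction is Borel in the laws of the $\xi_i$, so it can be applied conditionally.

### 3.2. Strong embedding of independent epochs

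Given a grid $0=t_0<\dots<t_m=L$, let $J=\lceil\log_2m\rceil$. Let $\mathcal D$ be the list of nonempty intervals $(t_{(k-1)2^j},t_{k2^j\wedge m}]$ at levels $0\le j\le J$, and put
$$\chi(t)=(\mathbf 1_I(t))_{I\in\mathcal D}.$$
Then $|\mathcal D|\le4m$ and $|\chi|\le\sqrt{J+1}$. Each $(0,t_k]$ is a disjoint union of at most $J+1$ members of $\mathcal D$.

We call the open intervals between grid points *gaps*. A grid is *adapted* to a nondecreasing function $h$ if $h(I)\le1$ on each gap. The first passage times of $h$ over the integers give an adapted grid with $m\le h(L)+1$.

**Corollary 3.3.** *Let $X$ count at most $n$ independent epochs in $(0,\infty]$, with arbitrary laws. Then $X$ can be coupled with a Gaussian process $\Gamma$ of the same mean and covariance so that $\|X-\Gamma\|\le C\ell^4$ w.h.p.*

*Proof.* Take a grid adapted to $\mathbf EX$, and apply Proposition 3.2 to the images of the epochs under $\chi$. The error at grid points is at most $C(J+1)^{3/2}\ell^{5/2}$. Extend the Gaussian vector to a process. By Chernoff's bound and (G), both processes oscillate by at most $C\ell$ on every gap, w.h.p. ∎

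## 4. A Strong Embedding for the General Queue

Since $F$ and $G$ may have atoms, we first need to control entries and departures between grid points. Let $h=nU_2*\Lambda$, so that $h(L)\le Cn$. Iterating $\kappa(I)\le\Lambda(I)+F*\kappa(I)$ shows that $n\kappa(I)$ and $nF*\kappa(I)$ are at most $h(I)$.

**Lemma 4.1.** *For each interval $I\subset[0,L]$, with probability at least $1-n^{-5}$,*
$$A(I)+K(I)+D(I)+F*K(I)\le C(h(I)+\ell).$$

*Proof.* Let $\|\cdot\|_r$ be the $L^r$ norm with $r=5\ell$. If $S$ is a sum of adapted indicators and $\tilde S$ is the sum of their conditional means, then $\mathbf Ee^{S-2\tilde S}\le1$. Hence $\|S\|_r\le2\|\tilde S\|_r+r$.

Apply this to $A(I)$ and $D(I)$, for which $\tilde S$ equals $n\Lambda(I)$ and $F*K(I)$. By (1), $K(I)\le A(I)+D(I)$. Minkowski's inequality therefore gives
$$\|K(I)\|_r\le2n\Lambda(I)+2r+2\int\|K(I-v)\|_r\,F(dv).$$
Iteration yields $\|K(I)\|_r\le2h(I)+2rU_2(L)$. Since $2F*U_2\le U_2$ as measures, the other three terms also have $L^r$ norm at most $C(h(I)+r)$. Markov's inequality completes the proof. ∎

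*Proof of Theorem 2.3.* Fix a grid adapted to $h$.

*Step 1: Fluid entry times.* For $x\in(0,n]$, let $\bar\tau(x)=\inf\{t\le L:n\kappa(t)\ge x\}$, with $\inf\emptyset=\infty$. Define $\bar M$ as $M$ in (1), with $\bar\tau(i)$ in place of $\tau_i$. It depends only on the service times.

Let $\mathcal W$ be white noise with control measure $dx\,F(dv)$. We can realize $\hat M$ as
$$\hat M(t)=\int_{x\le n}\big[\mathbf 1\{\bar\tau(x)+v\le t\}-F(t-\bar\tau(x))\big]\,\mathcal W(dx,dv).$$
Replacing $\bar\tau(x)$ by $\bar\tau(\lceil x\rceil)$ gives a Gaussian process $\Gamma$ with the covariance of $\bar M$. Moreover,
$$\operatorname{Var}(\hat M(t)-\Gamma(t))\le F*(n\kappa-\lfloor n\kappa\rfloor)(t)\le1.$$
On a gap $I$ we have $F*\lfloor n\kappa\rfloor(I)\le2$. A union bound over the grid and (G) give $\|\hat M-\Gamma\|\le C\sqrt\ell$ w.h.p.

Apply Corollary 3.3 separately to the arrivals and to the epochs $\bar\tau(i)+V_i$. This produces independent $H$ and $\hat M$ with
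$$\|A-H\|+\|\bar M-\hat M\|\le C\ell^4\quad\text{w.h.p.}\tag{3}$$

*Step 2: True entry times.* Let $\rho=\|K-n\kappa\|$. For fixed $t$, the variable $M(t)-\bar M(t)$ is a sum of $(\mathcal F_i)$-martingale differences bounded by one. Both sequences of entry times are nondecreasing, so the conditional variances sum to at most
$$\sum_i\big|F(t-\tau_i)-F(t-\bar\tau(i))\big|\le F*\big|K-\lfloor n\kappa\rfloor\big|(t)\le\rho+1.$$
Apply (F) at the grid points. On the gaps, use Lemma 4.1 for $M$ and Chernoff's bound for $\bar M$. We obtain
$$\|M-\bar M\|\le C(\sqrt{\rho\ell}+\ell)\quad\text{w.h.p.}\tag{4}$$

*Step 3: Closing the estimate.* Comparing (1) with the fluid equation gives
$$|K-n\kappa|\le|A-n\Lambda|+\beta\sqrt n+|M|+F*|K-n\kappa|.$$
Hence
$$\rho\le U_1(L)\big(\|A-n\Lambda\|+\beta\sqrt n+\|M\|\big).\tag{5}$$
Insert (3) and (4), and absorb $C\sqrt{\rho\ell}\le\rho/2+C'\ell$. Then, w.h.p., $\rho\le C\hat\rho$, where $\hat\rho=\sqrt n+\|H-n\Lambda\|+\|\hat M\|$.

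By (2)–(4), it follows that $\|Q-\hat Q\|\le C\sqrt{\hat\rho\,\ell}$ w.h.p. By (G), $\mathbf P(\hat\rho>Cx^2\sqrt n)\le Ce^{-x^4}$, which proves the tail bound. Finally, $\mathbf E\|Q-\hat Q\|^2\le Cn^2$, so the exceptional event contributes $O(1)$ to the expectation. ∎

## 5. A Strong Embedding for Regular Queues

The loss in Section 4 comes from giving the same service times to the true and the fluid entries. We now condition on the true entries and compare covariances instead.

The variable $K(t)$ is a stopping time for $(\mathcal F_i)$, because $\{K(t)\le i\}=\{\tau_{i+1}>t\}$. Put $\mathcal H_t=\mathcal F_{K(t)}$. If $V_1\ge\delta$ a.s., customers who enter after $t$ cannot leave by $t+\delta$. Together with (1), this gives the following property, which we also use in Section 6.

**(D)** If $V_1\ge\delta$ a.s., then the path of $K$ on $[0,t+\delta]$ is $\mathcal H_t$-measurable. The service times of customers entering after $t$ are i.i.d. with law $F$ and independent of $\mathcal H_t$.

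For the rest of this section, Assumption 2.5 holds and $n$ is large. Put
$$\Delta=K-n\kappa,\qquad\eta=n^{(1-\alpha)/4},\qquad\rho_n=C_1\sqrt{n\ell},\qquad w=\frac{2\rho_n}{c_0n},$$
where $C_1$ is a sufficiently large constant.

**Lemma 5.1.** *There is a deterministic measure $\nu$ on $(0,L]$, of mass at most $C\rho_n$, such that w.h.p. the following hold.*

- *(a) $\|\Delta\|\le\rho_n$ and $\|Q-nq\|\le C\rho_n$. Nobody enters service during $(u^*+w,L]$.*
- *(b) $|\Delta(I)|\le C\ell\sqrt{n|I|}+\nu(I)$ for all $I=(t,t']$ with $|I|\ge1/n$.*
- *(c) $A(I)+K(I)+D(I)+F*K(I)\le C\ell$ whenever $|I|\le2/n$.*

*Proof.* Here $h$ is $Cn$-Lipschitz. Apply Lemma 4.1 and (F) to the $O(n^2)$ intervals with endpoints on a uniform grid of mesh comparable to $1/n$. This gives (c), and then, for all intervals,
$$|(A-n\Lambda)(I)|+|M(I)|\le C(\sqrt{n|I|\ell}+\ell).\tag{6}$$
Put
$$X_1=A-n\Lambda,\qquad X_2=N-sn+M+F*\Delta,\qquad\psi=n(s-q).$$
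By (5) and (6), $\|X_1\|$ and $\|X_2\|$ are at most $\rho_n$. By (1),
$$\Delta=X_1\wedge(\psi+X_2)-0\wedge\psi,\qquad Q-nq=X_1-X_2+N-sn.\tag{7}$$
For $t\ge u^*+w$ we have $\psi(t)\ge2\rho_n$, so $K(t)=A(t)=A(u^*)$. This proves (a).

The first identity in (7) is unchanged if $\psi$ is truncated to $[-2\rho_n,2\rho_n]$. Since $q$ is piecewise monotone, the variation measure $\nu_0$ of the truncated function has mass at most $C\rho_n$. Therefore
$$|\Delta(I)|\le|X_1(I)|+|M(I)|+2\nu_0(I)+\int|\Delta(I-v)|\,F(dv).$$
Iterate, using (6) and the fact that $\Delta=0$ on $(-\infty,0]$. This gives (b) with $\nu=2U_1*\nu_0$. ∎

The exponent $(1-\alpha)/4$ comes from the next estimate.

**Lemma 5.2.** *Fix $B=(t,t']\subset(0,L]$ with $t<u^*$, and let $B^\circ=B\cap(0,u^*]$. Suppose that $g:[0,L]\to[0,1]$ satisfies*
$$|g(u)-g(u')|\le C|u-u'|^{\alpha/2},\qquad\sum_I(\operatorname{osc}_Ig)^2\le4\tag{8}$$
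*for all $u,u'$ and every family of disjoint intervals. Put $\gamma^2=\int_{B^\circ}g^2\,du$. On the event of Lemma 5.1,*
$$\Big|\int_Bg^2\,d\Delta\Big|\le C\ell^2(\eta\sqrt n\,\gamma+\eta^2).$$

*Proof. Step 1: A uniform bound.* Let $m_g$ be the supremum of $g^2$ over points within distance $w$ of $B^\circ$. Averaging over a nearest subinterval of $B^\circ$ of length $z$ gives
$$m_g\le2\gamma^2/z+Cz^\alpha,\qquad w\le z\le|B^\circ|.$$
Let $z_0=\gamma^{2/(1+\alpha)}$. There are three cases.

- If $z_0\le w$, take $z=w$ to get $m_g\le Cw^\alpha$.
- If $w<z_0\le|B^\circ|$, take $z=z_0$ to get $m_g\le C\gamma z_0^{(\alpha-1)/2}\le C\gamma\eta$.
- If $z_0>|B^\circ|$, then $m_g\le1\le C\gamma$.

In every case,
$$\rho_nm_g\le C\ell(\eta\sqrt n\,\gamma+\eta^2).\tag{9}$$
On $B\setminus B^\circ$, the measure $d\Delta=dK$ is carried by $(u^*,u^*+w]$ and has mass at most $2\rho_n$. Its contribution is at most $2\rho_nm_g$.

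*Step 2: A dyadic expansion.* Let $\mathcal P_j$ divide $B^\circ$ into intervals of length $z_j=2^{-j}|B^\circ|$. Stop at the level $j_1\le C\ell$ with $1/n\le z_{j_1}<2/n$. Let $\varphi_j$ be the step function obtained by averaging $g^2$ over the members of $\mathcal P_j$, and let $g_I$ be the average of $g$ on $I$. By (8) and Cauchy–Schwarz,
$$\sum_{I\in\mathcal P_j}g_I\operatorname{osc}_Ig\le2\gamma/\sqrt{z_j}.\tag{10}$$

The coarsest term satisfies $|\int_{B^\circ}\varphi_0\,d\Delta|\le2\rho_nm_g$.

On $I\in\mathcal P_{j-1}$, the function $\varphi_j-\varphi_{j-1}$ is constant on each half. Its absolute value is at most $m_g\wedge(3g_I\operatorname{osc}_Ig)$. Lemma 5.1(b) and (10) give
$$\Big|\int_{B^\circ}(\varphi_j-\varphi_{j-1})\,d\Delta\Big|\le C\ell\sqrt n\,\gamma+C\rho_nm_g.$$

On $I\in\mathcal P_{j_1}$ we have $|g^2-\varphi_{j_1}|\le2g_I\operatorname{osc}_Ig+(\operatorname{osc}_Ig)^2$. By Lemma 5.1(c), the total variation of $\Delta$ on $I$ is at most $C\ell$. The remainder therefore contributes at most $C\ell(\sqrt n\,\gamma+1)$.

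Sum these bounds and use (9). ∎

*Proof of Theorem 2.7(i).* Construct $\mathcal D$ and $\chi$ from the uniform grid with $2^J\in[n,2n)$ intervals, and put $b=\sqrt{J+1}$. Divide $(0,L]$ into a fixed number of blocks $B_j=(a_{j-1},a_j]$ of length at most $\delta$, none having $u^*$ as its left endpoint. Let $V$ have law $F$, and define
$$\Sigma_j=\int_{B_j}\operatorname{Cov}\chi(u+V)\,dK(u),\qquad\bar\Sigma_j=n\int_{B_j}\operatorname{Cov}\chi(u+V)\,d\kappa(u).$$

*Step 1: Comparing covariances.* Work on the event of Lemma 5.1. If $a_{j-1}>u^*$, both matrices vanish for large $n$. Otherwise fix a unit vector $\theta$. Let $f=\langle\theta,\chi\rangle/b$, and let $g(u)\le1$ be the standard deviation of $f(u+V)$.

Two values of $\chi$ differ in at most $2b^2$ coordinates. By Cauchy–Schwarz,
$$|g(u)-g(u')|^2\le\mathbf E|f(u+V)-f(u'+V)|^2\le2\sum_{I\in\mathcal D}\theta_I^2\,\mathbf E|\mathbf 1_I(u+V)-\mathbf 1_I(u'+V)|.$$
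Hölder continuity of $F$ gives the first part of (8). The second follows because each $\mathbf 1_I$ has total variation two.

Now $\theta^\top(\Sigma_j-\bar\Sigma_j)\theta=b^2\int_{B_j}g^2d\Delta$, while $\theta^\top\bar\Sigma_j\theta\ge c_0b^2n\gamma^2$. Lemma 5.2 thus verifies the hypothesis of Lemma 3.1, for all $\theta$ at once, with $\varepsilon=Cb\ell^2\eta$. Hence
$$\|\Sigma_j^{1/2}-\bar\Sigma_j^{1/2}\|\le C\ell^{7/2}\eta.\tag{11}$$

*Step 2: Coupling block by block.* First couple $A$ with $H$ by Corollary 3.3. Put
$$S_j=\sum_{\tau_i\in B_j}\Big[\chi(\tau_i+V_i)-\int\chi(\tau_i+v)F(dv)\Big],$$
so that $\sum_jS_j=(M(I))_{I\in\mathcal D}$.

By (D), conditionally on $\mathcal H_{a_{j-1}}$, the vector $S_j$ is a sum of independent centered vectors and has covariance $\Sigma_j$. Use Proposition 3.2 to draw $Z_j$ from $S_j$, the entry times in $B_j$ and fresh randomness. Then $|S_j-\Sigma_j^{1/2}Z_j|_\infty\le C\ell^3$ w.h.p.

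Conditionally on $\mathcal H_{a_{j-1}},H,Z_1,\dots,Z_{j-1}$, the vector $Z_j$ is standard normal. Consequently $H,Z_1,Z_2,\dots$ are independent, and $Z_j$ is independent of $\Sigma_j$. By (11) and the Gaussian tail bound,
$$|S_j-\bar\Sigma_j^{1/2}Z_j|_\infty\le C\ell^4\eta\quad\text{w.h.p.}$$

The vector $\sum_j\bar\Sigma_j^{1/2}Z_j$ has the law of $(\hat M(I))_{I\in\mathcal D}$. Extend it to a process $\hat M$ independent of $H$. Summing at most $J+1$ coordinates bounds $|M-\hat M|$ by $C\ell^5\eta$ at the grid points. Lemma 5.1(c) and (G) control the gaps. Now (2) gives the high-probability bound, and the expectation follows as in Section 4. ∎

## 6. Lower Bounds for Strong Embeddings

All three barriers follow from one property of Gaussian vectors: they cannot be nearly zero with substantial probability and also large with substantial probability.

**Lemma 6.1.** *Let $\mathcal L$ map paths to $\mathbb R^m$, each coordinate being a finite linear combination of values of the path, with $|\mathcal Ly|_\infty\le\|y\|$. Suppose that, for some $a,r>0$,*
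$$\mathbf P(\mathcal LY=0)\ge2a,\qquad\mathbf P(|\mathcal LY|_\infty\ge r)\ge2a.$$
*Then $\mathbf P(\|Q-\Phi_N(\Gamma)\|\ge a^2r/8)\ge a$ for every càdlàg Gaussian process $\Gamma$ and every coupling.*

*Proof.* Suppose not, and put $z=a^2r/4$. By (2), $\mathbf P(\|Y-\Gamma\|<z)>1-a$. Thus $\xi=|\mathcal L\Gamma|_\infty$ satisfies
$$\mathbf P(\xi\le z)\ge a,\qquad\mathbf P(\xi\ge r-z)\ge a.$$
Comparing two independent copies of $\xi$ shows that its standard deviation is at least $a(r-2z)\ge ar/2$.

On the other hand, each coordinate of $\mathcal L\Gamma$ is normal and lies in $[-z,z]$ with probability at least $a$. Its standard deviation is therefore at most $z/a$. So $\xi$ is a $(z/a)$-Lipschitz function of a standard normal vector. By the Gaussian Poincaré inequality, its standard deviation is at most $z/a=ar/4$, a contradiction. ∎

### 6.1. Interlaced arrivals and departures

*Proof of Theorem 2.4(i).* Let $I_j=(1/(j+1),1/j]$ for $j\ge1$. Let $O$ be the union of the $I_j$ with $j$ odd, and $O'$ the union with $j$ even. Then $|O|=\log2$. With $\lambda=1/(1+\log2)$, let $G$ have density
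$$2\lambda\,\mathbf 1_O+\lambda\,\mathbf 1_{1+O'}.$$
Take $p=1$, $s=G(1)\in(0,1)$, $L=3$, and $V_i$ uniform on $\{1,3\}$.

Just after time 1, departures occur in $1+O$ and arrivals in $1+O'$. We show that the sign of $A(1)-N$ decides which of these two patterns the entries follow. Let $k=\lceil n^{1/4}\rceil$, and let $\mathcal J$ be the set of even integers in $[k,2k]$.

*Step 1: The head count barely moves.* With probability tending to one, $A(1/k)\le N$, so nobody arriving by time $1/k$ waits. On this event, for $t\le1/k$,
$$Q(1+t)-A(1)=A((1,1+t])-A^{\rm sh}(t),$$
where $A^{\rm sh}$ counts arrivals whose service time is 1. Service times can be regarded as independent marks of the customers, so each process on the right counts independent epochs. The right side has mean
$$n\lambda\big(|O'\cap(0,t]|-|O\cap(0,t]|\big).$$
By the alternating series bound, this is at most $n|I_k|\le\sqrt n$ in absolute value. By Corollary 3.3 and (G), the fluctuations are $O_{\mathbf P}(\sqrt{n/k})$, uniformly in $t\le1/k$. Hence, with probability tending to one,
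$$\sup_{t\le1/k}|Q(1+t)-A(1)|\le2\sqrt n.\tag{12}$$

*Step 2: Two entry patterns.* By the central limit theorem, each of the events $\{A(1)>N+3\sqrt n\}$ and $\{A(1)<N-3\sqrt n\}$ has a positive limiting probability.

For even $j$ there are no arrivals or departures in $I_j$. Hence $K(I_j)=0$ and $D(1+I_j)=0$. On the first event, (12) gives $K=N+D$ throughout $[1,1+1/k]$, so
$$K(1+I_j)=0\quad\text{for all }j\in\mathcal J.\tag{13}$$
On the second event, (12) gives $K=A$ there. For large $n$, each $A(1+I_j)$ with $j\in\mathcal J$ has mean $n\lambda/(j(j+1))\ge\sqrt n/8$. By Chernoff's bound, outside an event of vanishing probability,
$$K(1+I_j)\ge\sqrt n/10\quad\text{for all }j\in\mathcal J.\tag{14}$$
Thus (13) and (14) both have probability bounded away from zero.

*Step 3: A linear statistic detects the pattern.* Define
$$(\mathcal Ly)_j=\tfrac16\big[2y(2+I_j)+y(1+I_j)\big],\qquad j\in\mathcal J.$$
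Then $|\mathcal Ly|_\infty\le\|y\|$. From $Y=A-F*A-M$ we get
$$Y(1+I_j)=A(1+I_j),\qquad Y(2+I_j)=-\tfrac12A(1+I_j)-M(2+I_j).$$
The arrival terms cancel, leaving
$$6(\mathcal LY)_j=\sum_{\tau_i\in1+I_j}(V_i-2).$$
On (13), this gives $\mathcal LY=0$.

Now condition on $\mathcal H_1$. By (D), the event (14) is determined, and the displayed sums are independent sums of symmetric signs. By the Berry–Esseen theorem, a sum of $m\ge\sqrt n/10$ signs exceeds $\frac12\sqrt{m\ell}$ in absolute value with probability at least
$$c\,n^{-1/8}\ell^{-1/2}-Cn^{-1/4}\ge n^{-1/7}$$
for large $n$. There are at least $n^{1/4}/2$ such sums. Hence, on (14), $|\mathcal LY|_\infty\ge cn^{1/4}\sqrt\ell$ with conditional probability tending to one. Lemma 6.1 completes the proof. ∎

### 6.2. The last customers of the day

The next two proofs apply Lemma 6.1 at a single time. We use the following fact. A sum of independent centered Bernoulli variables with variance $v\ge c$ has fourth moment at most $3v^2+v$. By the Paley–Zygmund inequality, it exceeds $\sqrt{v/2}$ in absolute value with probability bounded away from zero.

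*Proof of Theorem 2.4(ii).* Let $t^*=13/2$. Then $A(t^*)=F*A(t^*)$, so $Y(t^*)=-M(t^*)$. Customers who enter by time 1 contribute zero to $M(t^*)$. The number of other customers is $X=(A(1)-N)^+$.

Both $\{X=0\}$ and $\{X\ge\sqrt n\}$ have positive limiting probability. On the first event, $Y(t^*)=0$.

With probability tending to one, at least $cn$ customers arrive by time $1/8$, enter at once and need at most $3+1/8$ units of service. Since $X=O_{\mathbf P}(\sqrt n)$, all waiting customers then enter during $[3,13/4]$. For these customers,
$$F(t^*-\tau_i)\in[F(13/4),F(7/2)]\subset(0,1).$$
By (D) with $\delta=3$, their entry times are $\mathcal H_1$-measurable. So, on an $\mathcal H_1$-event of probability bounded away from zero, $M(t^*)$ is conditionally a centered Bernoulli sum with variance at least $c\sqrt n$. Apply Lemma 6.1 with $\mathcal Ly=y(t^*)$. ∎

*Proof of Theorem 2.7(ii).* Take $p=1$, $L=5$, $G$ uniform on $[0,2]$, and
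$$F(t)=1-(2-t)^\alpha,\qquad1\le t\le2.$$
Put $\bar d(t)=\frac12\int_0^tF(u)\,du$ and $s=\frac34-\bar d(3/2)$.

*Step 1: The fluid model.* The function $\Lambda-\bar d$ is strictly increasing on $[0,2]$ and equals $s$ at $3/2$. Hence $\kappa=\Lambda$ on $[0,3/2]$. Since $V_1\ge1$, it follows that $F*\kappa=\bar d$ on $[0,5/2]$.

Thus $q$ increases until time 2, has slope $-1/2$ on $[2,5/2]$, and is nonincreasing afterwards. It returns to $s$ at
$$u^*=2+\frac{2^{-1-\alpha}}{1+\alpha}<\frac52.$$
The entry rate $\kappa'$ is $1/2$ before time $3/2$ and $F/2$ on $(3/2,u^*)$. So Assumption 2.5 holds.

*Step 2: The waiting room empties at a random time.* Fix $u'\in(u^*,5/2)$. Since $q(u'-1)<s$, Lemma 5.1(a) shows that w.h.p. nobody waits before time $u'-1$. On that event, for $2\le t\le u'$,
$$n-K(t)=(n-N-D^\circ(t))^+,$$
where $D^\circ(t)$ counts customers whose arrival time plus service time is at most $t$. This variable is Binomial$(n,\bar d(t))$, and $n-N-D^\circ(t)$ has mean $-n(t-u^*)/2+O(1)$. By the central limit theorem, both
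$$\Omega_0=\{K(u^*)=n\}\quad\text{and}\quad\Omega_1=\{n-K(u^*+n^{-1/2})\ge\sqrt n,\ K(u')=n\}$$
have positive limiting probability. By (D), both belong to $\mathcal H_{u^*}$.

*Step 3: The residual noise.* Let $t^*=u^*+2$. Again $Y(t^*)=-M(t^*)$, and only customers entering after $u^*$ contribute. So $Y(t^*)=0$ on $\Omega_0$.

On $\Omega_1$, given $\mathcal H_{u^*}$, these customers are still present at $t^*$ independently, with probabilities $(\tau_i-u^*)^\alpha\le2^{-\alpha}$. At least $\sqrt n$ of these probabilities exceed $n^{-\alpha/2}$. The conditional variance of $M(t^*)$ is therefore at least $(1-2^{-\alpha})n^{(1-\alpha)/2}$. Apply Lemma 6.1 with $\mathcal Ly=y(t^*)$. ∎

*Proof of Proposition 2.8.* In [3], $\phi(x)(t)=x(t)-\inf_{u\le t}x(u)$. For the stated data,
$$X_n(t)=H(t)-nt/2+\sqrt n\,B_{(t/2)\wedge1},$$
where $B$ is a Brownian motion. After time 2, $X_n$ is linear with slope $-n/2$. So, with $t_n=2+2n^{-1/2}$,
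$$\phi(X_n)(t_n)=\big(\phi(X_n)(2)-\sqrt n\big)^+.$$
In the queue, $Q_n(t_n)=(Q_n(2)-\Pi)^+$, where $\Pi$ is Poisson with mean $\sqrt n$ and independent of $Q_n(2)$.

The number of departures by time 2 is stochastically dominated by a Poisson variable of mean $n$. Hence the event
$$\{Q_n(2)\ge2\sqrt n,\ \Pi\le\sqrt n-n^{1/4}\}$$
has probability bounded away from zero. On it, $Q_n(t_n)\ge(Q_n(2)-\sqrt n)^++n^{1/4}$. The errors at times 2 and $t_n$ then sum to at least $n^{1/4}$, whatever the coupling. ∎

## 7. Commentary and Conclusions

The embedding of [3] extends, on finite horizons, to any number of identical servers at the same rate, and in that generality the rate is exact. Smooth primitives alone do not lower the exponent. With smooth densities, the overbooking example satisfies parts (a) and (b) of Assumption 2.5 with $\alpha=1$. Removing part (c) therefore changes the worst-case error from polylogarithmic to at least $n^{1/4}$.

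Our barriers concern approximations of the form $\Phi_N(\Gamma)$ with $\Gamma$ Gaussian. They do not apply to approximations whose noise intensity follows the random entry process, and the examples indicate that this is the feature a better general approximation needs.

Two questions about Theorem 2.7 remain open. We do not know the correct power of the logarithm. We also do not know whether the minimum service time, which we use to condition on entries block by block, can be removed.
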